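# ON THE MULTIDIMENSIONAL KIEFER-WOLFOWITZ PROCEDURE: HÖLDER EXPONENT 1/3 IS CRITICAL FOR NORMAL ERRORS AND GAINS OF POWER ORDER

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky [6] deduced from his theorem that the one-dimensional procedure of Kiefer and Wolfowitz [10] converges under conditions on the regression function which do not even include continuity. Derman and Sacks [5] carried the theorem over to $p$ dimensions, with a view to the multidimensional procedure studied in [17]. Their hypothesis is, roughly, that the mean step brings the estimate nearer to the solution. It leaves open how smooth the regression function itself must be. The usual sufficient conditions involve differentiability [1], [12]. For Lipschitz functions the differences are commonly randomized, and one obtains the minimum in the convex case and generalized stationary points otherwise [8], [13], [14], [15]. We know of no published convergence theorem for the original multidimensional procedure which assumes only a Hölder condition and unimodality.

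In this paper we find the critical Hölder exponent. Let $D_cf(x)$ be the vector with components $[f(x+ce_i)-f(x-ce_i)]/2c$. If the values of $f$ are observed with independent $N(0,\sigma^2)$ errors, $\sigma>0$, the procedure for locating a minimum is

$$X_{n+1}=X_n-a_nD_{c_n}f(X_n)+\sqrt2\,s_n\xi_n,\qquad s_n=\frac{\sigma a_n}{2c_n}.\tag{1}$$

Here $X_1$ is any point of $R^p$ and the $\xi_n$ are independent standard normal vectors. We use the following terms.

- The function $f$ is *$\nu$-Hölder* if, for some $L$, $|f(x)-f(y)|\le L|x-y|^\nu$ whenever $|x-y|\le1$.
- It is *unimodal* if it tends to infinity with $|x|$ and all the sets $\{f\le v\}$ are connected.
- The gains $a_n,c_n$ are *of power order* if they are non-increasing and $n^\alpha a_n$, $n^\gamma c_n$ are bounded away from $0$ and $\infty$ for some $0<\alpha\le1$, $\gamma>0$.

For every $\nu>1/3$ we give gains of power order, constant on dyadic blocks, with which $f(X_n)\to\min f$ w.p.1, at a polynomial rate, for every unimodal $\nu$-Hölder $f$. Plateaus, degenerate saddle points and arbitrarily winding valleys are allowed. With the same gains $f(X_n)$ converges for every $\nu$-Hölder $f$ which is bounded below. On the other hand, if $p\ge2$, then for any gains of power order there is a unimodal $1/3$-Hölder function for which $X_n$ is unbounded w.p.1. This threshold belongs to the procedure: a search over finer and finer grids would succeed for any exponent.

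Here is the reason for the value $1/3$. The field $D_cf$ is not a gradient, and roughness of amplitude $c^\nu$ on the scale $c$ produces a spurious drift. The part of this drift which is linear in $f$ is averaged out by the errors, and the quadratic part cancels by symmetry. The cubic part, which carries the factor $c^{3\nu-1}$, remains.

A similar count underlies the proof by Constantin, E and Titi [3] of the positive half of Onsager's conjecture. The same regularity also limits the second-order theory of diffusions with distributional drift [2], [4]. The view of (1) as an annealing process is taken from [7], [11], the path argument in Lemma 2 from [9], and the method of perturbed test functions from [12]. The main counterexample is a Brownian ratchet in the sense of [16]. Our proofs use the normality of the errors throughout.

**2. Basic lemmas.** The first two lemmas serve for Theorem 1 and the third for Theorem 2. In this section $C$ denotes constants which depend only on $p$ and $\nu$.

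Let $0<\nu<1/2$ and $\ell\ge1$. Let $F$ be a bounded function on $R^p$ such that

$$|F(x)-F(y)|\le\epsilon|x-y|^\nu\quad\text{for all }x,y.\tag{2}$$

Put $\eta=\ell^4\epsilon$ and $G=D_\ell F$. With constant gains, (1) reduces by a change of scale to

$$Y_{k+1}=Y_k-G(Y_k)+\sqrt2\,\xi_k.\tag{3}$$

Let $H_t$ be convolution with the $N(0,2tI)$ density. Write $H=H_{1/2}$ and $\bar H=\int_0^1H_t\,dt$, and let $g$ and $\bar g$ be their kernels. Define

$$Tu(x)=\int g(x-y)\,(Hu)(y-G(y))\,dy,$$

and let $T^*$ be the adjoint of $T$ for Lebesgue measure. Splitting each error in (3) into two independent halves shows that, if $Y_0=y$ and $k\ge1$,

$$P\{Y_k\in S\}=(HT^{k-1}H1_S)(y-G(y)).\tag{4}$$

LEMMA 1. *If $\eta$ is smaller than a constant depending on $p$ and $\nu$, there are a continuously differentiable function $V$ and a vector field $b$ such that*

(i) $|V-F|+|\nabla V|\le C\eta$,

(ii) $|b|\le\beta$, *where* $\beta=C\eta^3\log(1/\eta)$,

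*and $\rho=e^{-V}$ satisfies, in the sense of distributions,*

$$T^*\rho-\rho=\operatorname{div}(\rho b).\tag{5}$$

*Every period of $F$ is a period of $V$ and $b$.*

PROOF. We first find a field $b$ satisfying (5) for an arbitrary $V$ with $|\nabla V|\le C\eta$. We have

$$T^*\rho(x)=\int g(x-y+G(y))H\rho(y)\,dy.$$

Replace $G$ by $tG$ and integrate the $t$-derivative over $[0,1]$. The value at $t=0$ is $H_1\rho=\rho+\operatorname{div}\bar H\nabla\rho$. Further, if $J$ is an antisymmetric matrix field and $(\operatorname{div}J)_i=\sum_k\partial_kJ_{ik}$, then $\operatorname{div}(\rho J)$ has zero divergence. Writing $\delta_yV=V(x+y)-V(x)$, we see that (5) holds with

$$\begin{aligned}b(x)={}&-\int\bar g(y)\nabla V(x+y)e^{-\delta_yV}dy+\operatorname{div}J-J\nabla V\\&+\int_0^1\!\!\iint g(y-tG(x+y))\,g(z-y)\,G(x+y)\,e^{-\delta_zV}dy\,dz\,dt.\end{aligned}\tag{6}$$

Since $|G|\le C\eta$, Taylor's formula gives, uniformly in $x$,

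$$b=HG-\bar H\nabla V+\operatorname{div}J+Q(V,J)+O(\eta^3),\tag{7}$$

where

$$\begin{aligned}Q(V,J)(x)={}&\int\bar g(y)\nabla V(x+y)\,\delta_yV\,dy-J\nabla V\\&+\iint g(y)g(z-y)\,G(x+y)\left[\tfrac12\,y\cdot G(x+y)-\delta_zV\right]dy\,dz.\end{aligned}\tag{8}$$

We shall choose $V$ and $J$ in two steps. Let $N=\lceil\eta^{-4}\rceil$. For a vector field $R$ put

$$W[R]=-\sum_{j=0}^{N-1}H_j\operatorname{div}R,\qquad J[R]_{ik}=\int_0^NH_t(\partial_kR_i-\partial_iR_k)\,dt.$$

Then $\bar HW[R]=-\int_0^NH_t\operatorname{div}R\,dt$, and the heat equation yields

$$R-\bar H\nabla W[R]+\operatorname{div}J[R]=H_NR.\tag{9}$$

*The linear terms.* Say that a function is *of first order* if it has the form $\int F(x+y)\,\omega(dy)$, where the signed measure $\omega$ depends only on $\ell$ and $N$, has total mass zero, and has weighted norm

$$\int(1+|y|)^{1+2\nu}|\omega|(dy)\le C\ell^4.$$

By (2), such a function is bounded by $C\eta$. The components of $G$ are of first order.

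Let $U$ be the convolution of $F$ with the Schwartz function whose Fourier transform is $|k|^2/(2\sinh(|k|^2/2))$. Then $\bar HU=HF$ and $|U-F|\le C\epsilon$. The derivatives of $U$ are of first order.

Put $R_1=HG-\nabla HF$. For smooth $u$, the $i$th component of $D_\ell u-\nabla u$ is an average of translates, through distances at most $\ell$, of $\ell^2\partial_i^3u/6$. Apply this to the kernel of $H_{t+1/2}$. It follows that, for $0\le j\le4$, each $j$th derivative of $H_tR_1$ is the convolution of $F$ with a kernel of mass zero and weighted norm at most

$$C\ell^4(1+t)^{\nu-1-j/2}.\tag{10}$$

For $j\ge1$ this is integrable in $t$, because $\nu<1/2$. Set

$$V_1=U+W[R_1],\qquad J_1=J[R_1].$$

Then $|V_1-F|\le C\eta$, and $\nabla V_1$, $J_1$ and their first two derivatives are of first order. By (9) and (10),

$$HG-\bar H\nabla V_1+\operatorname{div}J_1=H_NR_1=O(\eta N^{-1/2})=O(\eta^3).\tag{11}$$

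*The quadratic terms.* Put $R_2=Q(V_1,J_1)$. This field and its first two derivatives are $O(\eta^2)$. For the double integral in (8), this is seen by taking $x+y$ and $x+z$ as the variables of integration, so that no derivative falls on $G$.

Since $\delta_yV_1=\int_0^1y\cdot\nabla V_1(x+ty)\,dt$, formula (8) exhibits $R_2$ as a superposition, with rapidly decreasing weights, of products of translates of two functions of first order. Hence

$$R_2(x)=\iint F(x+y)F(x+z)\,q(dy,dz).$$

Here the vector measure $q$ depends only on $\ell$ and $N$, both of its marginals vanish, and $\iint(1+|y|+|z|)^{1+2\nu}|q|(dy,dz)\le C\ell^8$. Put $I_{y,z}(x)=(F(x+y)-F(x+z))^2$. Because the marginals vanish,

$$R_2(x)=-\tfrac12\iint I_{y,z}(x)\,q(dy,dz).\tag{12}$$

Now replace $F(x)$ by $F(-x)$. Then $G$, $V_1$, $J_1$ become $-G(-x)$, $V_1(-x)$, $J_1(-x)$, and (8) shows that $R_2$ becomes $-R_2(-x)$. Thus (12), applied to the reflected function at the point $-x$, gives

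$$R_2(x)=\tfrac12\iint I_{y,z}(x-y-z)\,q(dy,dz).$$

Averaging the two expressions, we obtain

$$R_2(x)=\tfrac14\iint\left[I_{y,z}(x-y-z)-I_{y,z}(x)\right]q(dy,dz).\tag{13}$$

By (2), $|\nabla H_tI_{y,z}|\le Ct^{-1/2}\epsilon^2|y-z|^{2\nu}$. Therefore (13) gives $|H_tR_2|\le C\eta^2t^{-1/2}$. Use this with the semigroup property when $t\ge1$, and the bounds on the derivatives of $R_2$ when $t\le1$. We find that the $j$th derivatives of $H_tR_2$, $0\le j\le2$, are at most $C\eta^2(1+t)^{-(j+1)/2}$. Consequently $W[R_2]$, $\nabla W[R_2]$ and $J[R_2]$ are $O(\eta^2\log N)$.

Finally, take $V=V_1+W[R_2]$ and $J=J_1+J[R_2]$. Then (i) holds, and $Q(V,J)=R_2+O(\eta^3\log N)$. By (7), (9) and (11),

$$b=H_NR_1+H_NR_2+O(\eta^3\log N),$$

which proves (ii). The construction commutes with translations, and this gives the last assertion.

LEMMA 2. *Under the conditions of Lemma 1, let $Y_0=y$ and $1\le k\le\beta^{-2}$, and write $\pi(S)=\int_Se^{-F}dx$.*

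(i) *For every bounded Borel set $S$,*

$$P\{Y_k\in S\}\le Ce^{F(y)/2}\pi(S)^{1/2}.$$

(ii) *Suppose that $F$ has period $\Lambda\ge1$ in each coordinate, and that the sets $\{F\le v\}$ are connected on the resulting torus $\mathbb T$. Let $K\ge3$ be an integer with $\epsilon(\Lambda/K)^\nu\le1$. Then, for the chain on $\mathbb T$ and every Borel set $S\subset\mathbb T$,*

$$P\{Y_k\in S\}\le C\pi(S)^{1/2}\left[\pi(\mathbb T)^{-1/2}+\exp\left(\frac{F(y)}2-\frac{k}{C\Lambda^2K^{2p-2}}\right)\right].$$

PROOF. Let $\|\cdot\|$ be the norm of $L^2(\rho\,dx)$, on $R^p$ or $\mathbb T$ as the case may be, and put $\|u\|_*^2=\|u\|^2+\|\nabla u\|^2$. Since $\nabla Hu(x)=E\{u(x+\xi)\xi\}$ for a standard normal $\xi$, Bessel's inequality gives $(Hu)^2+|\nabla Hu|^2\le H(u^2)$. Hence also $(Tu)^2+|\nabla Tu|^2\le T(u^2)$.

If $\|u\|_*<\infty$, then $u^2$ and its gradient are integrable, since $\rho$ is bounded away from $0$ and $\infty$. So (5) yields

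$$\|Tu\|_*^2\le\|u\|^2-2\int u\,\nabla u\cdot b\,\rho\,dx\le(1+2\beta^2)\|u\|^2+\tfrac12\|\nabla u\|^2.\tag{14}$$

Put $u_j=T^jH1_S$. We have $\|u_0\|_*^2\le\int_SH\rho\,dx\le C\pi(S)$, and therefore $\|u_{k-1}\|_*^2\le C\pi(S)$. Also $g(z)\le Ce^{V(x)-V(x+z)}$ and $|G|\le1$, so that, for any $u$,

$$|Hu(y-G(y))|\le Ce^{F(y)/2}\|u\|.\tag{15}$$

Together with (4), this proves (i).

For (ii) we first show that, with $M=C\Lambda^2K^{2p-2}\ge1$,

$$\min_{\tau\in R}\|u-\tau\|^2\le M\|\nabla u\|^2.\tag{16}$$

Divide $\mathbb T$ into $K^p$ closed cubes of side $\Lambda/K$. The oscillation of $V$ on each is at most $C$. Fix a cube containing a minimum point of $F$, and let $\tau$ be the Lebesgue mean of $u$ over it.

Let $\Gamma_1$ be any cube and let $x\in\Gamma_1$. Since $\{F\le F(x)\}$ is connected, there are distinct cubes $\Gamma_1,\dots,\Gamma_m$ meeting this set, each touching the next, of which the last is the fixed cube. Let $3\Gamma_i$ be the concentric cube with three times the side. Poincaré's inequality on $3\Gamma_i$ controls the difference between the means of $u$ on $\Gamma_i$ and $\Gamma_{i+1}$. As $m\le K^p$, the Schwarz inequality gives

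$$\int_{\Gamma_1}(u-\tau)^2dx\le C(\Lambda/K)^2K^p\sum_i\int_{3\Gamma_i}|\nabla u|^2dx.$$

The values of $\rho$ on $\Gamma_1$ are at most $C$ times its values on any $3\Gamma_i$, and the cubes $3\Gamma_i$ have bounded overlap. Inserting $\rho$ and summing over $\Gamma_1$ proves (16).

Now put $d_j=\min_\tau\|u_j-\tau\|_*^2$, so that $d_j\le2M\|\nabla u_j\|^2$. Since $T1=1$, we may apply (14) to $u_j-\tau$, obtaining

$$d_{j+1}\le\left(1+2\beta^2-\frac1{4M}\right)d_j.$$

Thus $d_{k-1}\le C\pi(S)e^{-k/(4M)}$. The minimizing $\tau$ is the $\rho$-mean of $u_{k-1}$, which is at most $C(\pi(S)/\pi(\mathbb T))^{1/2}$. Applying (15) to $u_{k-1}-\tau$ and using (4) completes the proof.

The last lemma shows that the cubic terms need not cancel. In the plane put

$$w=(1,2)/\sqrt5,\qquad w'=(2,-1)/\sqrt5,\qquad\varphi(t)=2+\cos t-\sin2t.$$

For $\kappa>0$, let $A(t)$ and $B(t)$ be the components along $w$ and $w'$ of the vector whose $i$th coordinate is $\frac12[\varphi(t+\kappa w_i)-\varphi(t-\kappa w_i)]$. Put $\kappa_0=\sqrt5\,\pi/4$.

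LEMMA 3. *For $(h,\kappa)$ in a neighborhood of $(0,\kappa_0)$ there are a number $m>1/10$ and trigonometric polynomials $\psi_1,\psi_2,\psi_3$ of degree at most six, with coefficients smooth in $(h,\kappa)$, having the following property. If $\psi^z=z\psi_1+z^2\psi_2+z^3\psi_3$ and $\xi$ is standard normal, then, uniformly in $t$, $\kappa$, $h>0$ and $|z|\le1$,*

$$E\psi^z\big(t-hzA(t)+\sqrt{2h}\,\xi\big)-\psi^z(t)=h\left[zB(t)+mz^3+O(z^4)\right].\tag{17}$$

PROOF. Let $\langle\cdot\rangle$ denote the mean over a period, and let $\Delta_h=(H_h-1)/h$, with $\Delta_0=d^2/dt^2$. On trigonometric polynomials of mean zero and degree at most six, $\Delta_h$ has an inverse which is smooth in $h$. The expectation in (17) equals $(H_h\psi^z)(t-hzA(t))$. Expanding in $z$, we see that it suffices to solve

$$\Delta_h\psi_1=B,\qquad\Delta_h\psi_2=AH_h\psi_1',\qquad\Delta_h\psi_3=m+AH_h\psi_2'-\tfrac h2A^2H_h\psi_1''.$$

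The functions $A$ and $B$, and hence $\psi_1$, are linear combinations of $\sin t$ and $\cos2t$. So $H_h\psi_1'$ is a combination of $\cos t$ and $\sin2t$, and the second right member has mean zero. Define $m$ so that the third has mean zero.

Let $P$ be the primitive of $A$ with mean zero. At $h=0$, two integrations by parts give

$$m=-\langle A\psi_2'\rangle=\langle PA\psi_1'\rangle=-\tfrac12\langle P^2B\rangle.$$

At $\kappa=\kappa_0$ we have

$$\sqrt5\,P=(2+2^{-1/2})\cos t-\tfrac12\sin2t,\qquad\sqrt5\,B=-(\sqrt2-1)\sin t-2\cos2t.$$

Hence $m=(2+2^{-1/2})/(8\sqrt5)>1/10$ there, and the lemma follows by continuity.

**3. Convergence and divergence theorems.** From now on constants may depend on $f$, $\sigma$ and the gains, and $\asymp$ denotes equality up to such constants. Put $\theta_n=s_n^2/a_n$ and $\mu=\alpha-2\gamma$. Then

$$\theta_n\asymp n^{-\mu},\qquad s_n\asymp n^{-\gamma-\mu},\qquad c_n/s_n=\sigma/(2\theta_n).\tag{18}$$

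The number $\theta_n$ plays the part of a temperature.

THEOREM 1. *Let $1/3<\nu<1/2$ and $a,c>0$. In (1) take*

$$a_n=a2^{-j\alpha},\qquad c_n=c2^{-j\gamma}\qquad\text{for }2^j\le n<2^{j+1},$$

*where*

$$0<30\mu<6\nu\gamma-1.\tag{19}$$

*If $f$ is $\nu$-Hölder and bounded below, then $f(X_n)$ converges to a finite limit w.p.1. If, in addition, $f$ is unimodal and*

$$6p\mu<1-2\gamma,\tag{20}$$

*then w.p.1*

$$f(X_n)-\min f=O(n^{-\mu}\log n),$$

*and the distance from $X_n$ to the set of minimum points tends to zero.*

PROOF. Let $n$ be a large power of $2$, and write $s=s_n$, $\theta=\theta_n$, $r=(2p+6)\log n$. Suppose for the moment that $f$ is also bounded. Then $Y_k=X_{n+k}/s$, $0\le k\le n$, is the chain (3) with

$$F(y)=f(sy)/\theta,\qquad\ell=c_n/s,\qquad\epsilon=Cs^\nu/\theta.$$

By (18), $\ell\ge1$ and $\eta\le Cn^{5\mu-\nu\gamma}$. By (19), $n\beta^2\to0$. Lemma 2 therefore applies throughout the block. We shall use it for bounded modifications of the given $f$.

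We claim that w.p.1, for all large powers $n$ of $2$,

$$f(X_{k'})\le f(X_k)+r\theta\qquad\text{whenever }n\le k\le k'\le2n.\tag{21}$$

If (21) fails for some pair, move $k$ to an index in $[k,k']$ at which $f(X_i)$ is least, and then take the first $k'>k$ for which it fails. For this pair,

$$f(X_k)\le f(X_i)\le f(X_k)+r\theta\quad(k\le i<k'),\qquad f(X_{k'})>f(X_k)+r\theta.\tag{22}$$

Fix $k$ and $k'$, and condition on $X_k=x$. Truncate $f$ below at $f(x)-1$ and above at $f(x)+1$. The truncated function has global Hölder constant at most $\max(L,2)$, whatever $x$ may be. For large $n$, on the event (22), the truncation changes none of the steps from $k$ to $k'$.

Apply Lemma 2(i) with $y=x/s$ and

$$S=\{z:F(z)\ge F(y)+r,\ |z-y|\le n^2\}.$$

The probability that $|Y_{k'-k}-y|>n^2$ is at most $e^{-n}$. So (22) has probability at most $Cn^pe^{-r/2}+e^{-n}\le Cn^{-3}$. Summing over $k$, $k'$ and the dyadic values of $n$, we obtain (21) from the Borel-Cantelli lemma.

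Adding (21) over successive blocks gives, w.p.1 for all large $k$,

$$\sup_{k'\ge k}f(X_{k'})\le f(X_k)+Ck^{-\mu}\log k.\tag{23}$$

Since $f$ is bounded below, $f(X_k)$ converges.

Now assume (20), let $f$ be unimodal, and normalize so that $\min f=0$. Fix a positive integer $v$. Restrict $\min(f,v+1)$ to a cube containing the unit neighborhood of $\{f\le v+1\}$, and extend it periodically. The resulting function is bounded and $\nu$-Hölder, and its sublevel sets on the torus are connected. For large $n$ it generates the same steps as $f$ as long as $f(X_k)\le v$.

Apply Lemma 2(ii) to this function, with $\Lambda\asymp1/s$, $K\asymp\theta^{-1/\nu}$, $k=n$ and $S=\{F>r\}$. Since $1/\nu<3$, (18) and (20) give

$$\frac n{\Lambda^2K^{2p-2}}\ge C^{-1}n^{1-2\gamma-(6p-4)\mu}\ge C^{-1}n^{4\mu},$$

whereas $F\le Cn^\mu$. Also $\pi(\mathbb T)\ge1/C$ and $\pi(S)\le Cn^pe^{-r}$. Hence

$$P\Big\{\max_{n\le k\le2n}f(X_k)\le v,\ \ f(X_{2n})>r\theta\Big\}\le Cn^{-3}.$$

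By the first assertion, w.p.1 the sequence $f(X_k)$ is bounded by some integer $v$. The Borel-Cantelli lemma therefore shows that $f(X_{2n})\le r\theta$ for all large dyadic $n$. Now (23) gives the rate, and the compactness of the sublevel sets gives the last assertion. This proves the theorem.

*Remark:* To satisfy (19) and (20), choose $\gamma$ between $1/(6\nu)$ and $1/2$, which is possible because $\nu>1/3$, and then take $\alpha$ slightly larger than $2\gamma$. Functions with Hölder exponent $1/2$ or more are covered, since they also have every smaller exponent.

Condition (19) alone also allows $\alpha=1$ with $\gamma$ slightly less than $1/2$. Then $\sum s_n^2<\infty$, as is assumed in [5] and [6]. The second assertion, however, cannot hold when $\sum s_n^2<\infty$. If $f$ is constant on a ball, Kolmogorov's inequality then shows that $X_n$ eventually remains in that ball with positive probability.

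The next theorem shows that the exponent cannot be lowered to $1/3$.

THEOREM 2. *Let $p\ge2$ and let the gains in (1) be of power order. There is a unimodal $1/3$-Hölder function $f$, whose only local minimum is at the origin, such that $\sup_n|X_n|=\infty$ w.p.1, whatever the value of $X_1$.*

PROOF. It is enough to treat $p=2$, since adding $|x_3|+\dots+|x_p|$ does not affect the first two coordinates of (1). There are three cases, of which the last is the essential one.

(a) *Suppose $\alpha\le2\gamma$.* Take $f(x)=|x|$. Divide the large indices into consecutive blocks on each of which $1\le\sum a_k\le2$. The increment of $X$ over a block is a bounded vector plus a normal vector with covariance $2\sum a_k\theta_kI$. The normal vectors are independent, and their variances are bounded away from zero. So the increments are unbounded w.p.1.

(b) *Suppose $\alpha\ge3\gamma$.* Then $M=4+5\sup_n\theta_n/c_n$ is finite. Put $K=(5M+1)^2$ and $u=x_1+2x_2$, and take the convex function

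$$f=K|u|+Mu+|x_1|.$$

Let $[t]_j$ denote $t$ truncated to $[-j,j]$. With $t=u/c_n$, the components of $D_{c_n}f$ are

$$g_1=K[t]_1+M+[x_1/c_n]_1,\qquad g_2=K[t]_2+2M.$$

Considering $|t|\le1$ and $|t|>1$ separately, we find

$$g_2-g_1\ge M-1-K1_{\{|t|>1\}},\qquad\frac{t(g_1+2g_2)}{(1+t^2)^{1/2}}\ge K1_{\{|t|>1\}}-1.$$

Let $Z_n$ be the value at $X_n$ of $x_1-x_2-(c_n^2+u^2)^{1/2}$. The second derivative of the square root in $u$ is at most $1/c_n$, the error in $u$ has variance $10a_n\theta_n$, and $c_{n+1}\le c_n$. Hence, for large $n$,

$$E\{Z_{n+1}-Z_n\mid X_1,\dots,X_n\}\ge a_n\left(M-2-5\theta_n/c_n-Ca_n/c_n\right)\ge a_n.$$

The conditional variances are $O(a_n)$. By the strong law for martingales, $Z_n\to\infty$, and so $|X_n|\to\infty$ w.p.1.

(c) *Suppose $2\gamma<\alpha<3\gamma$.* Then $\theta_n$ and $c_n/\theta_n$ both tend to zero like powers of $n$. Let $f_0$ be any Lipschitz function. We first show that a perturbation of $f_0$ with arbitrarily small $1/3$-Hölder norm can drive the procedure arbitrarily far.

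The sequence $c_k$ is non-increasing and $c_k/c_{2k}$ is bounded. Dividing $[k,2k]$ into a fixed large number of nearly equal parts, we can therefore find arbitrarily large $n<n'\le2n$ such that $n'-n\ge n/C$ and $c_{n'}/c_n$ is within a prescribed distance of $1$. Put

$$\lambda=c_n/\kappa_0,\qquad\zeta=\left(\frac{\lambda\log n}{\theta_n}\right)^{1/3},$$

so that $\zeta\to0$. For $n\le k\le n'$ put

$$\kappa_k=\frac{c_k}\lambda,\qquad h_k=\frac{s_k^2}{\lambda^2},\qquad z_k=\frac{\theta_n\zeta}{\theta_k\kappa_k}.$$

Then $z_k\asymp\zeta$ and $h_k\asymp\theta_n^2$. We may thus suppose that all the $(h_k,\kappa_k)$ lie in a fixed compact part of the neighborhood in Lemma 3.

Use the coordinates $t=w\cdot x/\lambda$ and $y=w'\cdot x/\lambda$. Fix a smooth even function $\chi$, non-decreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. The perturbation is

$$\Phi(x)=\theta_n\zeta\,\chi(\zeta^3y)\,\varphi(t).\tag{24}$$

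We have $0\le\Phi\le4\theta_n\zeta$ and $|\nabla\Phi|\le C\theta_n\zeta/\lambda$. So the $1/3$-Hölder constant of $\Phi$ is at most

$$C\theta_n\zeta\lambda^{-1/3}=C(\theta_n^2\log n)^{1/3}\to0.\tag{25}$$

Run (1) with $f_0+\Phi$. Let $X_k$ have coordinates $(t,y)$, and write $h=h_k$ and $Z=z_k\chi(\zeta^3y)$. Let $A$, $B$, $m$, $\psi^z$ correspond to $(h_k,\kappa_k)$. The coordinates of $X_{k+1}$ are

$$\begin{aligned}t'&=t-hZA(t)+o(h\zeta^3)+\sqrt{2h}\,\xi,\\ y'&=y-hZB(t)+o(h\zeta^3)+\sqrt{2h}\,\xi',\end{aligned}\tag{26}$$

where $\xi,\xi'$ are independent standard normal variables. The remainders are functions of $X_k$, and the estimates are uniform as $n\to\infty$. Indeed, the variation of $\chi$ among the points of observation contributes $O(h\zeta^4)$, and $f_0$ contributes $O(a_k/\lambda)=O(h\zeta^3/\log n)$.

Let $\Theta(v)=2v+(1+v^2)^{1/2}$, so that $1\le\Theta'\le3$, and define

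$$\Psi_k(t,y)=\zeta^{-3}\Theta(\zeta^3y)+\Theta'(\zeta^3y)\,\psi^Z(t).$$

By Taylor's formula, the expected increment of the first term under (26) is

$$-h\Theta'ZB+h\zeta^3\Theta''+o(h\zeta^3),$$

where $\Theta'$ and $\Theta''$ are evaluated at $\zeta^3y$.

The first two $y$-derivatives of the second term are $O(\zeta^4)$. Given $X_k$, the variable $y'-y$ is independent of $t'$, and its first two moments are $O(h)$. So holding $y$ fixed changes the expected increment of the second term by only $O(h\zeta^4)$. By Lemma 3, this increment is

$$h\Theta'(ZB+mZ^3)+o(h\zeta^3).$$

The terms containing $B$ cancel. Thus, for large $n$,

$$E\Psi_k(t',y')-\Psi_k(t,y)=h\left(m\Theta'Z^3+\zeta^3\Theta''\right)+o(h\zeta^3)\ge h\zeta^3/C.\tag{27}$$

For the inequality, note that both terms in parentheses are non-negative, that $Z=z_k$ when $|\zeta^3y|\ge1$, and that $\Theta''\ge2^{-3/2}$ otherwise.

The smooth dependence in Lemma 3 and the monotonicity of the gains give

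$$|\Psi_{k+1}-\Psi_k|\le C\log\frac{a_kc_k}{a_{k+1}c_{k+1}},$$

and the sum of these bounds over $n\le k<n'$ is $O(1)$. The $\Psi_k$ are uniformly Lipschitz, so the conditional variance of each increment is $O(h_k)$. Now sum (27) and multiply by $\lambda$. The increment of $\lambda\Psi_k$ along the process from $n$ to $n'$ is at least

$$C^{-1}na_n\log n-o(1)$$

plus a random variable with mean zero and variance $O(na_n\theta_n)$. It is also at most $3|X_{n'}-X_n|+o(1)$. Since $na_n$ is bounded away from zero, Chebyshev's inequality shows that

$$|X_{n'}-X_n|\to\infty\quad\text{in probability},\tag{28}$$

uniformly in the starting point.

We now construct $f$. Begin with $f_0=|w\cdot x|+|w'\cdot x|$. Given the Lipschitz function $f_{j-1}$, use (25) and (28) to choose a perturbation $\Phi_j$ of the form (24) and an integer $N_j$ with the following properties. The supremum and the $1/3$-Hölder constant of $\Phi_j$ are at most $2^{-j}$, and the procedure for $f_j=f_{j-1}+\Phi_j$ satisfies

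$$P\Big\{\max_{k\le N_j}|X_k|>j\Big\}\ge1-1/j.\tag{29}$$

Because the errors are normal, the law of $(X_1,\dots,X_{N_j})$ is continuous in total variation under uniformly small changes of the regression function, uniformly in $X_1$. We may therefore take the later perturbations so small that together they change the probability in (29) by less than $1/j$.

Then $f=f_0+\sum_j\Phi_j$ is $1/3$-Hölder, and its procedure is unbounded w.p.1. Each $\Phi_j$ is non-negative, vanishes on the line $w'\cdot x=0$, and is non-decreasing in $|w'\cdot x|$ for fixed $w\cdot x$. Hence $f\ge f_0$, and $f$ decreases strictly along the path which goes from any point perpendicularly to that line and then along it to the origin. So $f$ is unimodal and has no other local minimum. The proof is complete.

*Remark:* Let $p\ge2$ and $0<\nu\le1$, and let the errors be normal. By Theorems 1 and 2, there are gains of power order with which (1) is strongly consistent for all unimodal $\nu$-Hölder functions if and only if $\nu>1/3$. Among gains of power order with $\sum s_n^2<\infty$, there are some which keep $X_n$ bounded w.p.1 for all such functions if and only if $\nu>1/3$.

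The constants in (19) and (20), and with them the rate in Theorem 1, are not claimed to be the best. Theorem 2 includes the gains $an^{-\alpha}$, $cn^{-\gamma}$, but we have proved Theorem 1 only for their dyadic versions.
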